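# Learning Ordered Bayesian Networks from Contingency Tables: Tight Bounds on the Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng, Greiner, Kelly, Bell and Liu learn a DAG-faithful Bayesian network on $N$ nodes with $O(N^2)$ conditional independence (CI) tests when a node ordering is given. They suggest saving time by serving many tests from one database query. This paper determines how far that saving can go in the worst case. Suppose that the ordering is known, that every node has at most $d$ parents for a fixed and known $d\ge2$, and that a query returns the exact joint table of any $k\ge d+2$ variables. Then

$$\Theta\big((N/k)^2+(N/k)(N/k^2)^{d-1}\big)$$

adaptive queries are necessary and sufficient. The lower bound holds for randomized learners and for strictly positive, faithful distributions with at most 32 values per variable. It implies that, already for $d=3$, a correct learner using $O(N^2)$ mutual information tests must sometimes condition on $\Omega(N^{1/5})$ variables. We also determine the optimal number of yes/no tests of order at most $k\ge d$. Finally, for $d\ge3$ and domain sizes bounded by a constant $r\ge32$, the optimal total number of table cells is $\Theta(N^d/\log^{d-1}N)$.

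**Keywords**

Bayesian networks, structure learning, contingency table, conditional independence test, faithfulness, query complexity

## 1 Introduction

Given a correct node ordering, the algorithms *SLA-Π* and *TPDA-Π* of [Cheng *et al.*, 2002] recover a DAG-faithful network with $O(N^2)$ CI tests. Their authors point out that this count does not bound the size of the tests. They also report that database queries take over 95% of their running time. This leaves three questions.

- *Order of the tests.* The cost of a test is exponential in the size of its condition-set. Could a better draft, or a better choice of cut-sets, keep all $O(N^2)$ tests small on sparse networks?
- *Sharing of queries.* Section 5.4.5 of that paper proposes answering several tests from one wider query. How many queries of a given width are needed?
- *Value of numerical information.* Those algorithms use the size of the mutual information as well as its vanishing. A full table carries still more. Can a learner exploit this?

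We answer these questions for faithful networks of fixed in-degree $d$, with a known ordering and exact answers. Table 1 lists the results.

| Resource | Range | Optimal worst-case amount |
|---|---|---|
| Yes/no tests of order $\le k$ | $d\ge2,\ k\ge d$ | $\Theta(N^2+N(N/k^2)^{d-1})$ |
| Tables on $\le k$ variables | $d\ge2,\ k\ge d+2$ | $\Theta((N/k)^2+(N/k)(N/k^2)^{d-1})$ |
| Table cells in total | $d\ge3$, at most $r$ values per variable, $r\ge32$ fixed | $\Theta(N^d/\log^{d-1}N)$ |

*Table 1: Summary of results*

The main result is the lower bound for tables. Against yes/no tests, an adversary only has to arrange that many graphs share their d-separations. Against tables, it has to arrange that many distributions share their marginals exactly. Parity functions do this, but they violate faithfulness, and an arbitrary perturbation that restores faithfulness can reveal the graph through the numbers. We construct sparse networks that have every dependence required by faithfulness and still hide their parent sets exactly.

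Section 2 defines the model. Section 3 presents a simple algorithm that uses yes/no tests, and Section 4 extends it to share tables among nodes. Section 5 describes the hard networks and their consequences. Section 6 discusses related work, and Section 7 lists what remains open. All proofs are in the appendix.

All of our results concern exact answers. We make no claim about sample sizes, or about learners that work directly on individual records.

## 2 Learning from Database Queries

### 2.1 Queries

**Definition 1** (*table, test*). A **table query** names a set $S$ of variables and returns their exact joint distribution. Its **width** is $|S|$, and its **cells** are the joint values of $S$. A **numerical test** names two nodes $X,Y$ and a set $C$ of other nodes, and returns the conditional mutual information $I(X,Y\mid C)$. A **yes/no test** reports only whether $X\perp Y\mid C$. The **order** of a test is $|C|$.

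One table of width $k+2$ answers any test of order $k$.

**Definition 2** (*family, moral graph*). The **family** of $X$ is $X$ together with its parents $\mathrm{pa}(X)$. The **moral graph** of a DAG joins two nodes whenever they lie in a common family.

### 2.2 Input, Output and Assumptions

The learner must output an unknown DAG $G$ on $N$ nodes. We assume the following.

1. The variables take finitely many values.
2. The distribution is faithful to $G$: its conditional independences are exactly the d-separations of $G$.
3. The learner knows an ordering in which parents precede their children.
4. The learner knows a bound $d$ on the number of parents.

Queries may be adaptive, and cost is measured in the worst case. Our algorithms are deterministic. Our lower bounds apply to randomized learners that succeed with probability $2/3$, even if they only need to handle strictly positive distributions with at most 32 values per variable. Asymptotic constants depend on $d$ (and on $r$ in Theorem 4), but not on $k$.

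We use the local Markov property and two other published facts.

**Fact 1** [Lauritzen *et al.*, 1990]. Two sets are d-separated by $C$ if and only if $C$ separates them in the moral graph of the subgraph induced by the three sets and their ancestors.

**Fact 2** [Meek, 1995]. For any DAG with binary variables, the conditional probability tables that give an unfaithful distribution form a set of Lebesgue measure zero.

## 3 A Simple Algorithm Using Tests: *Cover-Π*

Suppose that the graph on an initial segment $A$ of the ordering has been learned. Let $\mathrm{Ngbr}(X)$ be the set of neighbors of $X$ in the moral graph of $G[A]$. Given a threshold $\ell\ge1$, call $X\in A$ **light** if $|\mathrm{Ngbr}(X)|\le\ell$, and **heavy** otherwise. The degrees sum to at most $d(d+1)N$, so the set $H$ of heavy nodes satisfies

$$|H|\le d(d+1)N/\ell. \tag{3.1}$$

One test decides whether a light node is a parent of the next node $Y$. The last parent of $Y$ is also easy to find. At most $d-1$ heavy parents remain, and we search for a small set that covers them.

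To **thin** a set $C$ of predecessors of $Y$ means to keep those $X\in C$ for which $X\not\perp Y\mid C\setminus\{X\}$. Figure 1 gives the algorithm, using the phase names of Cheng *et al.*

> For each node $Y$ in order, with $A$ the set of its predecessors:
>
> **[Drafting]**
>
> 1. Find the ancestors of $Y$ by testing $X\perp Y\mid\mathrm{pa}(X)$ for each $X\in A$. If there are none, set $\mathrm{pa}(Y)=\emptyset$ and go to the next node.
> 2. Find the light parents by testing $X\perp Y\mid\mathrm{Ngbr}(X)$ for each light $X$. Let $F$ consist of these and the last ancestor of $Y$.
>
> **[Thickening]**
>
> 3. Put $R=H\setminus F$ and split it into blocks of $\beta$ nodes, the last possibly smaller. Let $\mathcal C$ consist of all unions of $F$ with at most $d-|F|$ blocks.
> 4. Take each $C\in\mathcal C$ in turn. While there is an $X\in R\setminus C$, test $X\perp Y\mid C$. If independence holds, delete $X$ from $R$; otherwise move to the next $C$. As soon as $R\subseteq C$, go to Step 5.
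>
> **[Thinning]**
>
> 5. Thin $C$ to obtain $\mathrm{pa}(Y)$.

*Figure 1: Cover-Π, with parameters $\ell$ and $\beta$*

**Theorem 1.** Fix $d\ge2$ and let $d\le k\le N$. Under the assumptions of Section 2.2, the optimal number of yes/no tests of order at most $k$ is

$$\Theta\big(N^2+N(N/k^2)^{d-1}\big).$$

*Cover-Π* attains this with $\ell=k$ and $\beta=\lfloor k/d\rfloor$.

## 4 Sharing Tables among Nodes: *BatchCover-Π*

A table can serve a whole batch $B$ of consecutive nodes. As before, $A$ is the set of nodes that precede the batch. For $Y\in B$ we write

- $B_Y$ for the nodes of $B$ that precede $Y$;
- $W_Y$ for the nodes of $A$ that are ancestors of some node of $B_Y\cup\{Y\}$;
- $\Gamma_Y$ for the moral graph of $G[W_Y]$.

Deleting one candidate parent at a time would now be too slow. The algorithm in Figure 2 tests a witness from a large component of $\Gamma_Y-C$, so that one independence deletes many candidates. When no large component remains, the candidates fall into small groups that can be examined separately.

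> For each batch $B$ of $\ell$ consecutive nodes, the last possibly smaller:
>
> **[Drafting]**
>
> 1. Pack the sets $\{X\}\cup\mathrm{pa}(X)$, for $X\in A$, and $\{X\}\cup\mathrm{Ngbr}(X)$, for light $X$, into bundles of at most $2(d+1)\ell$ nodes. Query each bundle together with $B$. Let $F$ consist of the light nodes with a child in $B$ and, for each $Y\in B$, its last ancestor in $A$ if it has one.
> 2. If $|H|\le\ell$, query $F\cup H\cup B$. For each $Y\in B$, thin its predecessors in this set. Go to the next batch.
>
> **[Thickening]**
>
> 3. Split $H$ into blocks of $\ell$ nodes, the last possibly smaller. Let $\mathcal C$ consist of all unions of $F$ with at most $d-1$ blocks. Put $R_Y=H\cap W_Y$ for each $Y\in B$.
> 4. For each $C\in\mathcal C$, make every unsettled $Y\in B$ active, and repeat the following while some node is active.
>    - Each active $Y$ picks a witness $X_Y$ in a component of $\Gamma_Y-C$ that contains at least $\ell$ nodes of $R_Y$. If there is no such component, $Y$ becomes settled and inactive, with $C_Y=C$.
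>    - Query $C\cup B$ together with the witnesses.
>    - For each active $Y$, if $X_Y\perp Y\mid(C\cap W_Y)\cup B_Y$, delete the witness's component from $R_Y$. Otherwise make $Y$ inactive.
>
> **[Thinning]**
>
> 5. For each $Y\in B$ in order, put $D_Y=(C_Y\cap W_Y)\cup B_Y\cup\mathrm{pa}(B_Y)$. A *group* is a set $R_Y\cap K$, where $K$ is a component of $\Gamma_Y-C_Y$.
>    - Pack the groups into bundles of at most $2\ell$ nodes. Query each bundle together with $D_Y\cup\{Y\}$.
>    - For each group $R$, keep those $X\in R\setminus D_Y$ with $X\not\perp Y\mid D_Y\cup(R\setminus\{X\})$.
>    - Query $Y$ together with $D_Y$ and the kept nodes. Thin this set of predecessors to obtain $\mathrm{pa}(Y)$.

*Figure 2: BatchCover-Π, with parameter $\ell$*

**Theorem 2.** Fix $d\ge2$ and let $d+2\le k\le N$. Under the assumptions of Section 2.2, the optimal number of table queries of width at most $k$ is

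$$\Theta\big((N/k)^2+(N/k)(N/k^2)^{d-1}\big).$$

For $k\ge3d+3$, *BatchCover-Π* attains this with $\ell=\lfloor k/(3d+3)\rfloor$. For smaller $k$, *Cover-Π* attains it.

## 5 Faithful Networks That Hide Their Arcs

### 5.1 The Structure

Fix $d\ge2$, $k\ge1$, $m\ge d-1$ and $n\ge1$, and put $L=k+1$. The **base** of the network has three kinds of nodes.

- The **hubs** $h_1,\dots,h_m$ have no parents.
- The **masks** $u_{i,j}$, with $1\le i\le m$ and $j$ taken modulo $L$, have no parents.
- The **chain** is a directed path $w_1\to w_2\to\dots\to w_{3mL}$. Its last node is called $Z$.

The chain is divided into $L$ consecutive **rounds**, and each round into $m$ consecutive **visits** of three nodes. Each chain node has one parent outside the chain, which it *reads*. In the $i$th visit of round $j$, the three nodes read

$$u_{i,j-1},\qquad h_i,\qquad u_{i,j}.$$

Thus every mask is read twice. **Class** $i$ consists of $h_i$, the masks $u_{i,j}$, and the $i$th visit of every round. The base has $m(4L+1)$ nodes and in-degree two.

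We add **sinks** $Y_1,\dots,Y_n$. The parents of $Y_t$ are $Z$ and the hubs indexed by a hidden set $P_t\subseteq\{1,\dots,m\}$ of size $d-1$. Write $G_P$ for the resulting DAG, where $P=(P_1,\dots,P_n)$. The ordering "hubs, masks, chain, sinks" is correct for every $P$.

### 5.2 The Distribution

Every node $v$ holds a sign $g_v\in\{-1,+1\}$. Every base node also holds four signs $x^1_v,\dots,x^4_v$, one in each of four **layers**. So base nodes have 32 values and sinks have two. We write $g$ for the vector of the $g_v$ on the base. The signs are generated as follows.

1. The vector $g$ follows a binary Bayesian network on the base, with positive conditional tables $\pi$.

2. Given $g$, the layers are independent. In layer $\alpha$, the hubs and masks receive independent uniform signs. With $x^\alpha_{w_0}=1$, the chain satisfies
$$x^\alpha_{w_p}=\begin{cases}x^\alpha_{w_{p-1}}\,\xi^\alpha_p\,x^\alpha_u&\text{if }w_p\text{ reads a mask }u,\\ x^\alpha_{w_{p-1}}\,\xi^\alpha_p&\text{if }w_p\text{ reads a hub }h_i.\end{cases}$$
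The noise signs $\xi^\alpha_p$ are independent given $g$ and the signs of the hubs and masks. In the first case the mean of $\xi^\alpha_p$ is $1/2$. In the second it is
$$\theta^\alpha_i(g_{h_i})\cdot\mathbf 1[x^\alpha_{h_i}=+1],$$
where the numbers $\theta^\alpha_i(\pm1)$ lie in $[0,1/2]$.

3. Sink $Y_t$ forms the four products
$$y^\alpha_t=x^\alpha_Z\prod_{i\in P_t}x^\alpha_{h_i}$$
and draws its sign from a positive table $\tau_t(\,\cdot\mid g_Z,y^1_t,\dots,y^4_t)$.

The parameter $\omega=(\pi,\theta,\tau)$ ranges over a product of intervals and does not involve $P$. For every $\omega$, the distribution is strictly positive and factorizes according to $G_P$.

The idea is that $x^\alpha_Z$ is biased only when all the hub signs of its layer equal $+1$. On that event all parities of hub signs agree, so the resulting dependence does not reveal which parity a sink uses. The masks stop a narrow table from observing the same effect for only some of the hubs it does not touch. The signs $g$ supply the remaining dependences that faithfulness requires.

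**Theorem 3.** For almost every $\omega$, both of the following hold.

(a) For every $P$, the distribution is faithful to $G_P$.

(b) Let $|S|\le k$. Fix $t$ and all the sets $P_s$ with $s\ne t$. If $Y_t\notin S$, the table on $S$ does not depend on $P_t$. If $Y_t\in S$, there is a set $J_t$ of at most $(d-1)|S|$ indices such that the table is the same for all $P_t\not\subseteq J_t$.

There is room for about $N/k$ hubs. A table can therefore try only an $O((k^2/N)^{d-1})$ fraction of the parent sets of each of its sinks, and it contains at most $k$ sinks. This is the source of the lower bound in Theorem 2.

### 5.3 Discussion

#### 5.3.1 The Order of the Tests

**Corollary.** Fix $d$ and $c$ with $2\le c<d$. A learner that solves the problem of Section 2.2 with $O(N^c)$ numerical tests must, in the worst case, use a test of order

$$\Omega\big(N^{(d-c)/(2d-1)}\big).$$

In particular, every correct version of *SLA-Π* or *TPDA-Π* that keeps the $O(N^2)$ bound needs order $\Omega(N^{1/5})$ on some networks of in-degree three. This is so however it drafts, sorts the pairs or chooses its cut-sets. The exponent tends to $1/2$ as $d$ grows. That limit is best possible, since Theorem 1 gives $O(N^2)$ tests at order $O(N^{(d-2)/(2d-2)})$.

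For constant order at least $d$, Theorems 1 and 2 give $\Theta(N^d)$ for yes/no tests, numerical tests and full tables alike. In that range, numerical information saves at most a constant factor in the worst case.

#### 5.3.2 The Total Size of the Tables

Cheng *et al.* also consider the number of basic calculations in a test, which is proportional to the number of cells in its table. With this cost we can allow tables of every width.

**Theorem 4.** Fix $d\ge3$ and $r\ge32$. Under the assumptions of Section 2.2, with between 2 and $r$ values per variable, the optimal total number of cells in the queried tables is

$$\Theta\big(N^d/\log^{d-1}N\big).$$

## 6 Related Work

### 6.1 Methods Based on Tests

| Source | Setting | Order of tests | Number of tests |
|---|---|---|---|
| [Cheng *et al.*, 2002] | Ordering given | Unrestricted | $O(N^2)$ |
| [Mokhtarian *et al.*, 2021] | No ordering, in-degree $d$ | Unrestricted | $O(N^2+Nd^22^d)$ and $\Omega(N^2+N2^d)$ |
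| [Franquesa Monés *et al.*, 2026] | No ordering, largest undirected clique of the essential graph has size $s$ | Unrestricted | $N^{O(s)}$ and $2^{\Omega(s)}$ |
| [Korhonen *et al.*, 2024] | Markov networks of maximum pairwise connectivity $\kappa$ | At most $k$ | $(N/k)^{\Omega(\kappa)}$ |

*Table 2: Earlier bounds. All the lower bounds are for yes/no tests.*

The closest of these is the work of Korhonen *et al.* Their lower bound rests on the observation that a small condition-set seldom covers a hidden set, and we use the same observation. Their adversary hides a permutation of the vertices and only has to answer separation queries. Ours has to disclose the ordering and supply consistent probabilities.

Chickering and Meek [2006] showed that monotone DAG-faithfulness, which Cheng *et al.* assume when no ordering is given, conflicts with faithfulness except on very restricted graphs. That objection does not affect the ordered algorithms, and we do not use the assumption. Chickering, Heckerman and Meek [2004] proved that learning is NP-hard even with an information oracle. Their distributions need not be faithful to a DAG on the observed variables.

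### 6.2 Methods Based on Tables

Wocjan, Janzing and Beth [2002] showed that, given an ordering, the collection of all tables of width $2d+1$ suffices to find a network of in-degree $d$ that represents the distribution. They do not need faithfulness.

A recent preprint [arXiv:2612.47709] studies recovery from batched marginal tables. For any prescribed set of $d+1$ variables, it constructs two faithful distributions with different skeletons whose difference is hidden in that set. Such a pair defeats a collection of tables that misses the set. Our bound for adaptive learners needs a large family of networks with common answers, which Theorem 3 provides. We know of no earlier tight bound for adaptive table queries.

### 6.3 Other Sources

Hiding a set in a parity is standard in learning theory [Kearns, 1998]. Masking a computation against a bounded number of observed wires comes from private circuits [Ishai *et al.*, 2003]. Proving faithfulness by showing that certain polynomials are nonzero follows [Spirtes *et al.*, 1993; Meek, 1995]. Splitting nodes by degree, and covering subsets by unions of blocks, are standard devices.

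## 7 Future Work and Conclusion

### 7.1 Future Work

1. The hard distributions use 32 values per variable. We do not know whether the lower bound of Theorem 2 holds for binary variables.
2. For numerical tests of order $k$, our results place the optimum between $\Omega(N^2+(N/k)(N/k^2)^{d-1})$ and $O(N^2+N(N/k^2)^{d-1})$. A factor of up to $k$ remains.
3. The hard distributions are specially built and contain very weak dependences. Our bounds do not address random parameters, or distributions whose dependences all exceed a fixed margin.

### 7.2 Conclusion

For faithful networks with a known ordering and fixed in-degree $d\ge3$, a quadratic number of tests can be guaranteed only by allowing polynomially large condition-sets. Sharing queries helps by the amount given in Theorem 2. When domains are bounded and exact tables are charged by their size, the worst-case cost is $N^d$ up to the logarithmic factor of Theorem 4.

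## Appendix A: Proofs

### A.1 Correctness and Complexity of *Cover-Π*

**Lemma 1.1.** Let $A$ and $A\cup B$ be initial segments of the ordering, with $A\cap B=\emptyset$. Let $X\in A$ and $Y\in B$.

(a) $X$ is an ancestor of $Y$ if and only if $X\not\perp Y\mid\mathrm{pa}(X)$.

(b) $X$ has a child in $B$ if and only if $X\not\perp B\mid\mathrm{Ngbr}(X)$.

(c) If $\emptyset\ne\mathrm{pa}(Y)\subseteq A$, the last ancestor of $Y$ in $A$ is a parent of $Y$.

(d) Let $C\supseteq\mathrm{pa}(Y)$ consist of predecessors of $Y$. Then $Y$ is independent of every other predecessor given $C$, and thinning $C$ returns $\mathrm{pa}(Y)$.

*Proof.* (a) A directed path from $X$ to $Y$ is open given $\mathrm{pa}(X)$. If there is none, apply the local Markov property at $X$.

(b) Adjacent nodes cannot be d-separated. If $X$ has no child in $B$, its neighbors in the moral graph of $G[A\cup B]$ are still $\mathrm{Ngbr}(X)$, and Fact 1 gives independence.

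(c) Every ancestor of $Y$ is a parent or precedes a parent.

(d) The independence follows from the local Markov property at $Y$. So thinning removes every non-parent, and by faithfulness it keeps every parent. □

**Proposition 1.1.** *Cover-Π* is correct. Step 2 uses $O(N^2)$ tests in total, of order at most $\ell$. The other steps use $O(N^2+N(N/(\ell\beta))^{d-1})$ tests, of order at most $d\beta$.

*Proof.* By Lemma 1.1, $F$ is a nonempty set of parents, and the other parents lie in $R$. Hence some member of $\mathcal C$ contains $\mathrm{pa}(Y)$. If Step 4 reaches that member, all its tests report independence, so Step 4 ends with $R\subseteq C$ at that member or earlier. No parent is ever deleted from $R$. The final $C$ therefore contains $\mathrm{pa}(Y)$, and Step 5 is correct.

Every $C\in\mathcal C$ has at most $|F|+(d-|F|)\beta\le d\beta$ nodes. Each test in Step 4 deletes a node or discards a member of $\mathcal C$. So $Y$ costs at most $4N+|\mathcal C|$ tests. By (3.1), $|\mathcal C|=O(1+(N/(\ell\beta))^{d-1})$. □

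Taking $\ell=k$ and $\beta=\lfloor k/d\rfloor$ proves the upper bound in Theorem 1.

For the upper bound in Theorem 4, take $\ell=\lfloor\frac12\log_rN\rfloor$ and $\beta=1$, and answer each test with its own table. Step 2 uses $O(N^{5/2})$ cells. The other steps use $O(N^2+N(N/\log N)^{d-1})$ tables of constant size. As $d\ge3$, the total is $O(N^d/\log^{d-1}N)$.

### A.2 Correctness and Complexity of *BatchCover-Π*

**Proposition 2.1.** *BatchCover-Π* is correct.

*Proof.* By Lemma 1.1(a,b), Step 1 determines $F$ and all the sets $W_Y$. All parents of nodes in $B$ lie in $F\cup H\cup B$, so Step 2 is correct.

Fix $Y\in B$. Let $\Gamma_Y^+$ be the moral graph on $W_Y\cup B_Y\cup\{Y\}$, which is the ancestral closure of $B_Y\cup\{Y\}$. The witness tests and group tests for $Y$ involve only these nodes, and they condition on all of $B_Y$. By Fact 1, they report separation in $\Gamma_Y^+$. The neighbors of $Y$ in this graph are its parents.

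If a witness test reports independence, the witness's component in $\Gamma_Y-C$ contains no parent of $Y$. So $R_Y$ always contains every heavy parent.

At most $d-1$ parents of $Y$ lie in $A\setminus F$: if $Y$ has $d$ parents in $A$, Lemma 1.1(c) puts one of them in $F$. Hence some $C\in\mathcal C$ satisfies $\mathrm{pa}(Y)\subseteq C\cup B$. For this $C$, every witness test reports independence by Lemma 1.1(d). So $Y$ is settled at this $C$ or earlier.

Now consider a group $R=R_Y\cap K$ and a node $X\in R\setminus D_Y$. If $X$ is a parent, it is kept. Suppose that $X$ is kept but is not a parent. Then $\Gamma_Y^+$ has a path from $X$ to $Y$ that avoids $D_Y\cup(R\setminus\{X\})$. Let $X'$ be the first parent of $Y$ on this path.

The segment from $X$ to $X'$ avoids $B_Y\cup\mathrm{pa}(B_Y)$ and contains only one parent of $Y$. It therefore uses no edge arising from a family of $B_Y\cup\{Y\}$, and so it lies in $\Gamma_Y-C_Y$. Thus $X'\in K$. Since $X'\notin F$, it is a heavy parent, so $X'\in R\setminus\{X\}$. This contradicts the choice of the path.

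The kept nodes are therefore exactly the parents outside $D_Y$. The final thinning is correct by Lemma 1.1(d). □

**Proposition 2.2.** Each batch uses $O(N/\ell+(N/\ell^2)^{d-1})$ tables, of width at most $(3d+3)\ell$.

*Proof.* We have $|F|\le(d+1)\ell$, $|\mathrm{pa}(B)|\le d\ell$, and $|C|\le2d\ell$ for $C\in\mathcal C$. So $|D_Y\cup\{Y\}|\le(3d+1)\ell$, and this bound still holds after the kept nodes are added. The width bound follows for every step.

Greedy packing of sets of size at most $a$ into bundles of capacity $2a$ uses at most $1+(\text{total size})/a$ bundles. The sets in Step 1 have total size $O(N)$, so that step uses $O(N/\ell)$ tables.

Steps 3–5 run only when $|H|>\ell$. In Step 4, every table except the last one for a given $C$ removes at least $\ell$ nodes from some $R_Y$. This can happen at most $|H|/\ell$ times for each $Y$. So Step 4 uses at most $|\mathcal C|+|H|$ tables.

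In Step 5 each group has fewer than $\ell$ nodes, so the step uses at most $\ell(|H|/\ell+2)\le3|H|$ tables. Finally, $|\mathcal C|=O((|H|/\ell)^{d-1})$. Now apply (3.1). □

There are $\lceil N/\ell\rceil$ batches, which gives the upper bound in Theorem 2 for $k\ge3d+3$. For $d+2\le k<3d+3$, *Cover-Π* with $\ell=d$ and $\beta=1$ uses $O(N^d)$ tables of width at most $d+2$, as required.

### A.3 Proof of Theorem 3(b)

This part holds for every $\omega$. Fix $S$ with $|S|\le k$. Let $S_0$ be its set of base nodes, and let $J$ be the set of indices of the classes that meet $S_0$. When working in one layer we drop the superscript $\alpha$ and write $b_i=x_{h_i}$.

**Lemma 3.1.** For $Q\subseteq S_0\cup\{Z\}$, the function

$$f_Q(g,b)=\mathbb E\Big[\prod_{v\in Q}x_v\ \Big|\ g,b\Big]$$

either depends only on $g$ and $(b_i)_{i\in J}$, or vanishes unless $b=(+1,\dots,+1)$.

*Proof.* Each chain sign is the product of the increments $x_{w_p}x_{w_{p-1}}$ up to its position. So the product of the chain signs in $Q$ is the product of the increments over

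$$\Lambda=\{p:\ Q\text{ contains an odd number of the nodes }w_p,\dots,w_{3mL}\}.$$

For $p<3mL$, positions $p$ and $p+1$ can differ in their membership of $\Lambda$ only if $w_p\in S_0$.

Given $g$ and $b$, the mask signs are uniform and independent of each other and of the noise. So $f_Q$ is zero unless every mask occurs an even number of times in the product. Assume that every mask does. Then, for a constant $c$,

$$f_Q=c\prod_{h_i\in Q}b_i\ \prod_{i=1}^m\ \prod_{\substack{p\in\Lambda\\ w_p\text{ reads }h_i}}\theta_i(g_{h_i})\,\mathbf 1[b_i=+1]. \tag{A.1}$$

Let $i\notin J$. Each visit of class $i$ lies wholly inside or wholly outside $\Lambda$. The mask $u_{i,j}$ is not in $Q$, so the two visits that read it are both inside or both outside. Hence the visits of class $i$ are all inside or all outside.

Since $L>k$, some round contains no node of $S_0$. That round lies wholly inside or wholly outside $\Lambda$. If it is outside, so are all visits of all classes $i\notin J$, and (A.1) involves only the $b_i$ with $i\in J$. If it is inside, (A.1) contains the factor $\mathbf 1[b_i=+1]$ for every $i$. □

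*Proof of Theorem 3(b).* The set $P_t$ affects only the conditional distribution of the sink $Y_t$. This settles the case $Y_t\notin S$. Otherwise put

$$J_t=J\cup\bigcup_{s\ne t,\ Y_s\in S}P_s,$$

which has at most $(d-1)|S|$ elements.

The probability of a cell is the expectation of an indicator on $S_0$ times one entry of $\tau_s$ for each $Y_s\in S$. Expand this product as a multilinear polynomial in the signs $x^\alpha_v$, for $v\in S_0$, and $y^\alpha_s$, for $Y_s\in S$. The coefficients are functions of $g$ that do not involve $P$. Since the layers are independent given $g$, it suffices to treat a moment in one layer,

$$\mathbb E\Big[\prod_{v\in Q'}x_v\prod_{s\in T}y_s\ \Big|\ g\Big],$$

where $Q'\subseteq S_0$ and $T$ indexes some of the sinks in $S$.

If $t\notin T$, this moment does not involve $P_t$. If $t\in T$, it equals

$$\mathbb E\Big[f_Q(g,b)\prod_{i\in\Delta}b_i\ \Big|\ g\Big].$$

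Here $\Delta$ is the symmetric difference of the sets $P_s$ with $s\in T$. The set $Q$ is $Q'$ if $|T|$ is even and $Q'\triangle\{Z\}$ if $|T|$ is odd.

Suppose that $P_t\not\subseteq J_t$. Then $\Delta$ contains an index outside $J$. In the first case of Lemma 3.1 the moment is zero, because $b$ is uniform given $g$. In the second case it equals $2^{-m}f_Q(g,(+1,\dots,+1))$. Neither value depends on $P_t$. □

### A.4 Proof of Theorem 3(a)

Fix distinct nodes $U,V$ and a set $C$ of other nodes. Let $C_0$ be the set of base nodes in $C$, and let $\Gamma$ be the moral graph of the base. A **region** is a component of $\Gamma-C_0$.

The **region graph** is the bipartite graph whose vertices are the regions and the sinks in $C\cup\{U,V\}$. A sink is joined to every region that contains one of its parents. A base node outside $C$ is represented by its region.

**Lemma 3.2.** Consider $G_P$, or any graph obtained from it by deleting arcs from hubs to sinks. Suppose that $C\cup\{U,V\}$ contains a sink. Then $U$ and $V$ are d-connected given $C$ if and only if they are connected in the region graph.

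*Proof.* Every base node is an ancestor of every sink. So the moral graph in Fact 1 consists of $\Gamma$ and a clique on the family of each sink in $C\cup\{U,V\}$. After $C$ is deleted, this clique links exactly the regions that contain a parent of the sink, together with the sink itself if it is $U$ or $V$. □

Now fix $P$, and suppose that $U$ and $V$ are d-connected given $C$ in $G_P$. We construct one $\omega$ under which they are dependent given $C$.

*Choice of arcs.* If $C\cup\{U,V\}$ contains no sink, put $\mathcal E=\emptyset$. Otherwise take a shortest path from $U$ to $V$ in the region graph. For each edge of this path, choose one arc from its region to its sink. Let $\mathcal E$ consist of the chosen arcs that start at hubs.

Let $G'$ be obtained from $G_P$ by deleting all hub-to-sink arcs outside $\mathcal E$. Then $U$ and $V$ remain d-connected given $C$ in $G'$. This follows from Fact 1 in the first case and from Lemma 3.2 in the second.

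*Choice of layers.* If an arc of $\mathcal E$ comes from the $j$th edge of the path, assign it the layer congruent to $j$ modulo 4. Two arcs entering the same sink get different layers. Two arcs in the same layer have sinks at distance at least four in the region graph, because the path is shortest. So no region contains a parent of both of these sinks.

*Choice of $\theta$.* For each arc $e=(h_i\to Y_t)$ of $\mathcal E$, with layer $\alpha$, set $\theta^\alpha_i(-1)=0$, and write $a_e=g_{h_i}$ and $y_e=y^\alpha_t$. Set all other entries of $\theta$ to $1/2$.

Let $O$ be the event that $x^\alpha_v=+1$ for all $v\in C_0$ and all $\alpha$. The next lemma says that, given $O$, each chosen arc acts as a separate invertible noisy channel.

**Lemma 3.3.** There are a constant $c>0$ and invertible $2\times2$ matrices $M_e$ with positive entries such that

$$\Pr[\,O,\ y_e=\eta_e\text{ for all }e\in\mathcal E\mid g\,]=c\prod_{e\in\mathcal E}M_e(a_e,\eta_e).$$

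*Proof.* The layers are independent given $g$, so we treat one layer and its part $O'$ of the event $O$.

The law of the layer given $g$ is a product of positive factors, one for each base family. A factor depends on $g$ only through $a_e$, and only if its family contains the hub of an arc $e$ assigned to this layer. Set the signs on $C_0$ to $+1$. Each family is a clique of $\Gamma$, so its remaining nodes lie in one region. The product therefore splits into a constant and one factor for each region.

For an arc $e$ of this layer, let $K_e$ be the union of the regions that contain a parent of its sink. These sets are disjoint. The sign $y_e$ is determined by the signs on $K_e$. The hub of $e$ lies in $K_e$, so $a_e$ occurs only in the factors of $K_e$.

Define $M_e(a,\eta)$ as the sum, over the sign patterns on $K_e$ with $y_e=\eta$, of the product of these factors at $a_e=a$. Summing over the other regions gives a positive constant. This proves the product formula.

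Let $h_i$ be the hub of $e$. Flipping $b_i$ flips $y_e$, so every entry of $M_e$ is a nonempty sum of positive terms. When $a_e=-1$, no factor depends on $b_i$, and hence

$$M_e(-1,+1)=M_e(-1,-1).$$

Invertibility will follow once we show that $M_e(+1,+1)>M_e(+1,-1)$. By the product formula, this is equivalent to $\mathbb E[y_e\mathbf 1_{O'}\mid g]>0$ at $g=(+1,\dots,+1)$.

At this $g$, the law of the layer is proportional to a product of terms of the forms

$$1+\tfrac12x_{w_p}x_{w_{p-1}}x_u\qquad\text{and}\qquad1+\tfrac14x_{w_p}x_{w_{p-1}}(1+b_{i'}).$$

This is a polynomial with nonnegative coefficients, so every product of signs has nonnegative expectation. Expanding $\mathbf 1_{O'}=\prod_{v\in C_0}(1+x_v)/2$ gives

$$\mathbb E[y_e\mathbf 1_{O'}\mid g]\ \ge\ 2^{-|C_0|}\,\mathbb E[y_e\mid g].$$

Every mask is read twice, so $x_Z$ is the product of all the noise signs. Its mean given $b$ is $2^{-3mL}$ if $b=(+1,\dots,+1)$, and zero otherwise. Hence $\mathbb E[y_e\mid g]=2^{-m-3mL}>0$. □

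**Proposition 3.1.** For some choice of $\pi$ and $\tau$, the nodes $U$ and $V$ are dependent given $C$.

*Proof.* Let $\tau_t$ depend only on $g_Z$ and on the signs $y_e$ of the arcs $e\in\mathcal E$ that enter $Y_t$. Write

$$M_e(a,\eta)=\rho_e(a)\,\overline M_e(a,\eta),$$

where $\rho_e(a)$ is the row sum. Then $\overline M_e$ is stochastic and invertible.

By Lemma 3.3, the conditional law given $O$ of the signs $g_v$ on all nodes is a binary Bayesian network on $G'$. Its tables are as follows.

- A hub has its table from $\pi$, multiplied by the functions $\rho_e$ of the arcs of $\mathcal E$ leaving it, and renormalized. The normalizer is a constant because hubs have no parents.
- Every other base node has its table from $\pi$.
- Sink $Y_t$ has the table
$$\sum_\eta\tau_t(\,\cdot\mid g_Z,\eta)\prod_{e\in\mathcal E\text{ entering }Y_t}\overline M_e(a_e,\eta_e).$$

The change at a hub is a homeomorphism of $(0,1)$. The change at a sink is an invertible linear map on its probabilities of $+1$, since a tensor product of invertible matrices is invertible. So, as $\pi$ and $\tau$ vary, the new tables fill a nonempty open set.

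By Fact 2, some choice makes this conditional law faithful to $G'$. Then, for some $\gamma$, the signs $g_U$ and $g_V$ are dependent given $O\cap\{g_C=\gamma\}$. This event specifies exactly one joint value of the variables in $C$. Hence $U\not\perp V\mid C$. □

*Proof of Theorem 3(a).* For fixed $P,U,V,C$, conditional independence is the vanishing of finitely many polynomials in $\omega$. If $U$ and $V$ are d-connected given $C$, Proposition 3.1 shows that one of these polynomials is not identically zero. Its zero set has measure zero.

There are finitely many choices of $P,U,V,C$. So for almost every $\omega$, all d-connected pairs are dependent, for all $P$ simultaneously. Two d-connected sets contain a d-connected pair, so they are dependent too. Conversely, d-separation implies independence because the distribution factorizes. □

### A.5 The Lower Bounds

**Lemma 4.1.** Let $P_1,\dots,P_n$ be independent and uniform on a finite set $\mathcal P$ with $|\mathcal P|\ge8$. Suppose that for every query $q$, every $t$, and every value of $(P_s)_{s\ne t}$, there is a set $\Phi_t(q)\subseteq\mathcal P$ of density at most $1/8$ such that the answer to $q$ is the same for all $P_t\notin\Phi_t(q)$.

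Define the *charge* of $q$ to $t$ as the density of $\Phi_t(q)$ if $P_t\notin\Phi_t(q)$, and as zero otherwise. A learner that finds $(P_1,\dots,P_n)$ with probability at least $2/3$ incurs an expected total charge of at least $n/24$.

*Proof.* Fix $t$, the other hidden values, and the learner's random choices. Follow the queries $q_1,q_2,\dots$ made when each receives its common answer. Every value of $P_t$ outside $\Phi_t(q_1)\cup\dots\cup\Phi_t(q_j)$ produces these first $j$ queries and answers.

Stop when the learner halts or the densities sum to at least $1/4$. The union then has density at most $3/8$. In the first case, the output is correct for at most one value outside the union. In the second, every value outside the union incurs a charge of at least $1/4$ to $t$.

Averaging over the fixed data gives

$$\tfrac23\ \le\ \tfrac38+\tfrac18+\Pr[\text{the total charge to }t\text{ is at least }\tfrac14].$$

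So the expected charge to $t$ is at least $1/24$. Sum over $t$. □

**The quadratic terms.** Take $n=1$, and let $\mathcal P$ be the set of pairs of nodes. The hidden pair carries the only arc. All variables are uniform signs, the two ends of the arc have correlation $1/2$, and the others are independent. These distributions are positive and faithful.

A test, whether numerical or yes/no, reports independence unless its two end nodes form the hidden pair. So Lemma 4.1 gives $\Omega(N^2)$ tests.

A table is uniform unless it contains the pair, and a table of width $k$ contains at most a $(k/N)^2$ fraction of the pairs. For $k\le N/3$ the lemma gives $\Omega((N/k)^2)$ tables. For larger $k$, the same bound holds because at least one query is needed.

**Parameters for the other terms.** Use the networks of Section 5, with an $\omega$ from Theorem 3 and

$$m=\Big\lfloor\frac N{8k+10}\Big\rfloor,\qquad n=N-m(4k+5)\ge N/2.$$

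If $m<8(d-1)k$, then $N/k^2=O(1)$, and the quadratic terms already prove Theorems 1 and 2. So assume $m\ge8(d-1)k$, which gives $m=\Theta(N/k)$.

Let $\mathcal P$ consist of the $(d-1)$-subsets of $\{1,\dots,m\}$. A set of $j$ indices contains at most a $(j/m)^{d-1}$ fraction of them. Hence all the sets $\Phi_t$ below have density at most $1/8$.

**Lower bound in Theorem 2.** For a table on $S$, let $\Phi_t$ consist of the members of $\mathcal P$ contained in $J_t$ if $Y_t\in S$, and let it be empty otherwise. Theorem 3(b) verifies the hypothesis of Lemma 4.1. The total charge of the table is at most

$$|S|\left(\frac{(d-1)|S|}{m}\right)^{d-1}. \tag{A.2}$$

The number of tables is therefore at least

$$\frac{n}{24k}\left(\frac{m}{(d-1)k}\right)^{d-1}=\Omega\big((N/k)(N/k^2)^{d-1}\big).\qquad\square$$

**Lower bound in Theorem 1.** Consider a test $(U,V,C)$ with $|C|\le k$. Some round avoids $C$. It is a path adjacent to every hub, so all hubs outside $C$ lie in one region.

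Call a sink *exposed* if it has a hub parent outside $C$. In the region graph, each sink is joined to the region of $Z$ if $Z\notin C$, and to the region of the hubs if it is exposed. It has no other neighbors. By Lemma 3.2, the answer depends on $P$ only through whether $U$ is an exposed sink, whether $V$ is one, and whether $C$ contains at least one. A test that involves no sink does not depend on $P$ at all.

Let $\Phi_t$ consist of the values of $P_t$ that leave $Y_t$ unexposed in either of two cases:

- $Y_t\in\{U,V\}$;
- $Y_t\in C$ and no other sink in $C$ is exposed.

Otherwise let $\Phi_t$ be empty. The hypothesis of Lemma 4.1 holds.

The charge to $t$ is nonzero only if $Y_t$ is exposed and is $U$, $V$, or the only exposed sink in $C$. So each test has total charge at most $3(k/m)^{d-1}$. The number of tests is at least

$$\frac n{72}\Big(\frac mk\Big)^{d-1}=\Omega\big(N(N/k^2)^{d-1}\big).\qquad\square$$

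**Lower bound in Theorem 4.** We may assume that the learner never uses more than $N^d$ cells. A table on $S$ has at least $2^{|S|}$ cells, so every table has width at most $k=\lfloor d\log_2N\rfloor$. Use the networks above for this $k$. The condition $m\ge8(d-1)k$ holds for large $N$.

Since $j^d=O(2^j)$, the charge (A.2) of a table is $O(m^{-(d-1)})$ times its number of cells. By Lemma 4.1, the total number of cells is

$$\Omega(nm^{d-1})=\Omega\big(N^d/\log^{d-1}N\big).\qquad\square$$

**Proof of the Corollary.** Suppose that all tests have order at most $k$, and put $k'=\max(k,d)+2$. Each test can be answered by one table of width at most $k'$. Theorem 2 then gives $N^d/(k')^{2d-1}=O(N^c)$. Hence $k=\Omega(N^{(d-c)/(2d-1)})$. □
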